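# Hierarchical Multi-Task Learning: a Short Proof of the Corrected Cascade Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade learns a target task by minimizing the empirical error on smaller and smaller pools of related tasks. The main theorem of Zweig and Weinshall (2013) bounds its excess error by twice the sum of the accuracies of its stages. As printed, that theorem is false: a two-point example refutes it at every sample size. It therefore cannot be proved at its literal strength.

We give a short, self-contained proof of a corrected theorem. A single inequality, used twice, controls the best target error still reachable at each stage. The original error bound follows, with the same factor 2, when the cascade assumptions also cover the initial search and the sample sizes account for noise. Every departure from the printed statement is justified by a counterexample.

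## 1. Introduction

Pooling related tasks enlarges the sample but changes the objective, so a guarantee for the pool has to be translated into a guarantee for the target. (Baxter, 2000) studied tasks that share a good hypothesis class. (Ben-David and Borbely, 2008) studied tasks that differ by a transformation of the domain, and showed that such tasks have the same optimal error on every orbit of hypotheses. (Zweig and Weinshall, 2013), henceforth ZW, arranged the transformations in a hierarchy and introduced the cascade algorithm CMT-ERM. More recently, (Hanneke and Kpotufe, 2020) analyzed pooling through inequalities between source and target excess errors.

Theorem 3 of ZW assumes two properties, *multiplicativity* and *indifference*, at levels $0,\dots,L$. It asserts that samples of size

$$m_l\ge \frac{c_0}{\epsilon_l}\Big(d_l\log\frac1{\epsilon_l}+\log\frac L\delta\Big),\qquad l=-1,\dots,L,\tag{1}$$

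give excess target error at most $2\sum_{l=-1}^L\epsilon_l$ with probability greater than $1-\delta$. Here $d_l$ is the VC-dimension of the class searched at level $l$.

This fails for two separate reasons. The assumptions do not constrain level $-1$, whose mistakes may be irreversible. Also, (1) is a low-noise sample size, although noise is unrestricted. We repair both points. We also need independent samples across levels (Section 2.3) and a particular reading of the assumptions (Section 4).

ZW omit their proofs, and we have not been able to examine the treatment in the thesis (Zweig, 2013). We know of no later proof. Our comparison is therefore with the route that ZW outline, which passes through seven lemmas, an imported lemma and two intermediate theorems. We keep two of its ideas and reprove them: the task-independence of orbit errors, due to Ben-David and Borbely, and the residual decomposition in Lemma 6 of ZW. They combine into one inequality, from which each intermediate theorem follows in a line. Since we compare optimal values, we need no lemmas on nested orbits, on exchanging minimizers or on the sign of the residual.

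Section 2 sets up the model. Section 3 proves the inequality and the optimality of one stage. Section 4 proves the main theorem, and Section 5 gives the counterexamples. The only statistical input is a standard single-task ERM bound, which the appendix derives from Sauer's lemma.

## 2. The Hierarchical Setting

### 2.1. Related Tasks

Tasks $1,\dots,n$ are distributions $P_1,\dots,P_n$ on $\mathcal X\times\{0,1\}$, and task 1 is the target. For a hypothesis $u:\mathcal X\to\{0,1\}$ in a class $\mathbb H$, let $Er_i(u)=P_i(u(x)\ne b)$. Let $h^*$ minimize $Er_1$ over $\mathbb H$. Like ZW, we assume that the minimizers we name exist. We make the usual measurability assumptions, and logarithms are natural.

Juxtaposition denotes composition, so $hgf=h\circ g\circ f$. A transformation $t$ of $\mathcal X$ *carries* $P_i$ to $P_j$ if $(t(x),b)\sim P_j$ when $(x,b)\sim P_i$. In that case $Er_i(ut)=Er_j(u)$ for all $u$.

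### 2.2. Hierarchies of Tasks

**Definition 1** (ZW) A *hierarchical decomposition* of depth $L\ge1$ consists of sets $\{1,\dots,n\}=\mathcal T_0\supset\dots\supset\mathcal T_L=\{1\}$ and groups $\mathcal F_l,\mathcal G_l$ ($0\le l\le L$) of transformations preserving $\mathbb H$, such that:

1. $\mathcal F_L=\{\mathrm{id}\}$, and $\mathcal F_{l-1}=\mathcal G_l\mathcal F_l$ for $1\le l\le L$;
2. for all $i,j\in\mathcal T_l$, some element of $\mathcal F_l$ carries $P_i$ to $P_j$.

We also put $\mathcal T_{-1}=\mathcal T_0$ and $\mathcal F_{-1}=\mathcal G_0\mathcal F_0$. The *pooled task* at level $l$ is $P_{\mathbf a_l}=|\mathcal T_l|^{-1}\sum_{i\in\mathcal T_l}P_i$. Its error $Er_{\mathbf a_l}$ is the average of the $Er_i$ over $\mathcal T_l$.

### 2.3. The Cascade

**Definition 2** (CMT-ERM, ZW) Let $\mathbb H^{-1}=\mathbb H$, and let $\mathbb H^l=\{h_{l-1}g:g\in\mathcal G_l\}$ for $l\ge0$. For $l=-1,\dots,L$ in turn, choose any $h_l\in\mathbb H^l$ with least empirical error on a sample of size $m_l$ from the pooled task. Output $h^\diamond=h_L$.

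The examples at level $l$ are independent, and their laws average to $P_{\mathbf a_l}$. This covers both iid sampling from $P_{\mathbf a_l}$ and a union of equally large samples from the tasks. Different levels use independent samples, which is necessary by Example 3.

## 3. Optimality of a Single Stage

### 3.1. The Reachable Error

For $-1\le l\le L$ define

$$\Phi_l(u)=\inf_{f\in\mathcal F_l}Er_1(uf).$$

This is the best target error reachable once level $l$ has chosen $u$. By the definitions,

$$\Phi_L=Er_1,\qquad \Phi_{l-1}(h)=\inf_{g\in\mathcal G_l}\Phi_l(hg)\quad(0\le l\le L).\tag{2}$$

**Lemma 1** (Ben-David and Borbely) For every $i\in\mathcal T_l$, $\ \Phi_l(u)=\inf_{f\in\mathcal F_l}Er_i(uf)$.

*Proof.* For $i,j\in\mathcal T_l$, Definition 1 supplies $t$ carrying $P_i$ to $P_j$ with $\mathcal F_lt=\mathcal F_l$ (when $l=-1$, take $t\in\mathcal F_0$). Then $\inf_fEr_i(uf)=\inf_fEr_i(uft)=\inf_fEr_j(uf)$. ∎

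### 3.2. Multiplicativity

Fix a level $l$ and the hypothesis $h=h_{l-1}$ that it receives.

**Definition 3** Let $g\in\mathcal G_l$, and let $\mathbf f=(f_i)_{i\in\mathcal T_l}$ be a tuple of elements of $\mathcal F_l$.

- $\mathbf f$ is *optimal for* $g$ if each $f_i$ minimizes $Er_i(hgf)$ over $f\in\mathcal F_l$.
- $\mathbf f$ is *multiplicative with* $g$ if, for each $i$, $hgf_i(x)=hg(x)\cdot hf_i(x)$ holds $P_i$-almost surely. (ZW require this at every $x$.)
- The *residual* $R(g,\mathbf f)$ is the average over $i\in\mathcal T_l$ of
$$P_i(b=1,\ hg=1,\ hf_i=0)-P_i(b=0,\ hg=1,\ hf_i=0).$$

Let $g^a$ minimize $Er_{\mathbf a_l}(hg)$ over $\mathcal G_l$, and let $\Delta(g)=Er_{\mathbf a_l}(hg)-Er_{\mathbf a_l}(hg^a)$.

**Lemma 2** If $\mathbf f$ is optimal for $g'$ and multiplicative with both $g$ and $g'$, then

$$\Phi_l(hg)-\Phi_l(hg')\le\Delta(g)-\Delta(g')+R(g,\mathbf f)-R(g',\mathbf f).$$

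*Proof.* Multiplying $hg$ by $hf_i$ changes the prediction exactly on $\{hg=1,\ hf_i=0\}$. There it creates an error if $b=1$ and removes one if $b=0$. Hence, by Lemma 1,

$$\Phi_l(hg)\le\frac1{|\mathcal T_l|}\sum_{i\in\mathcal T_l}Er_i(hgf_i)=Er_{\mathbf a_l}(hg)+R(g,\mathbf f).$$

The same holds for $g'$ with equality, because $\mathbf f$ is optimal for $g'$. Subtract. ∎

### 3.3. Indifference and Optimality

Let $g^*$ minimize $\Phi_l(hg)$ over $\mathcal G_l$, and let $\mathbf f^*$ be optimal for $g^*$. The next assumption combines Assumptions 1 and 2 of ZW. Its inequality is their *indifference*, which we need only on average over the tasks.

**Assumption 1** The tuple $\mathbf f^*$ is multiplicative with $g^*$ and $g^a$, and $R(g^a,\mathbf f^*)-R(g^*,\mathbf f^*)\le\Delta(g^*)$.

**Theorem 1** Under Assumption 1, $\Phi_l(hg^a)=\min_{g\in\mathcal G_l}\Phi_l(hg)$.

*Proof.* By Lemma 2, $\Phi_l(hg^a)-\Phi_l(hg^*)\le-\Delta(g^*)+\Delta(g^*)=0$. ∎

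By Lemma 1, the pooled optimum is thus an optimal shared transformation for every task in $\mathcal T_l$.

## 4. Generalization of Cascade ERM

An empirical minimizer is only close to optimal, so the assumption must extend to nearly optimal transformations. Let $\mathbf f^a$ be optimal for $g^a$.

**Assumption 2** Whenever $\Delta(g)\le\epsilon_l$, the tuple $\mathbf f^a$ is multiplicative with $g$, and $R(g,\mathbf f^a)-R(g^a,\mathbf f^a)\le\Delta(g)$.

ZW bound the absolute value of this difference, but one side suffices. We call Assumptions 1 and 2 together the *cascade assumptions*. In stating them we have made three choices.

- **(i)** The conditions in Section 4 of ZW, introduced there as an extension, supplement their earlier assumptions and do not replace them.
- **(ii)** The residual of task $i$ is measured under $P_i$. Read literally, ZW measure it under $P_{\mathbf a_l}$.
- **(iii)** Multiplicativity and indifference concern the same tuple $\mathbf f^a$. The displayed multiplicativity condition of ZW re-optimizes the tuple for each $g$.

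Examples 4 and 5 show that reversing any of these choices destroys the guarantee for a single stage.

**Theorem 2** Under Assumption 2, if $\Delta(g)\le\epsilon_l$ then $\Phi_l(hg)\le\Phi_l(hg^a)+2\epsilon_l$.

*Proof.* Assumption 2 covers both $g$ and $g^a$, so Lemma 2 gives $\Phi_l(hg)-\Phi_l(hg^a)\le2\Delta(g)$. ∎

It remains to say when ERM achieves $\Delta(g)\le\epsilon_l$. Let $u^\circ$ minimize the error under a distribution $P$ over a class $\mathbb C$, and let $\mathcal E(u)$ be the excess error of $u$ over $u^\circ$. The *noise factor* at accuracy $\epsilon$ is the least $\kappa\ge1$ such that

$$P(u\ne u^\circ)\le\kappa\,\mathcal E(u)\quad\text{for all }u\in\mathbb C\text{ with }\mathcal E(u)>\epsilon.$$

This is the usual Bernstein constant above scale $\epsilon$. It is always at most $1/\epsilon$, so no assumption on the noise is being made. If $u^\circ$ has error $\nu$, then $P(u\ne u^\circ)\le\mathcal E(u)+2\nu$, and so $\kappa\le1+2\nu/\epsilon$. If $u^\circ$ is a Bayes classifier and $|2P(b=1\mid x)-1|\ge\gamma$, then $\kappa\le1/\gamma$.

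**Lemma 3** (standard; see the appendix) Let $0<\epsilon\le\frac12$, $0<\eta\le1$ and $c_0=832$. Suppose $\mathbb C$ has VC-dimension at most $d$ and noise factor $\kappa$. Draw

$$m\ge \frac{c_0\kappa}{\epsilon}\Big(d\log\frac1\epsilon+\log\frac1\eta\Big)$$

independent examples whose laws average to $P$. With probability at least $1-\eta/4$, every empirical minimizer $u$ has $\mathcal E(u)\le\epsilon$.

We can now prove the main theorem. We take $\epsilon_l\le\frac12$, since the bound of ZW is otherwise trivial.

**Theorem 3** Let $0<\delta<1$ and $0<\epsilon_l\le\frac12$. Suppose the cascade assumptions hold at levels $0,\dots,L$ for the hypotheses chosen by CMT-ERM. For $-1\le l\le L$, let $d_l$ bound the VC-dimension of $\mathbb H^l$, let $\kappa_l$ bound its noise factor under $P_{\mathbf a_l}$ at accuracy $\epsilon_l$, and let

$$m_l\ge\frac{c_0\kappa_l}{\epsilon_l}\Big(d_l\log\frac1{\epsilon_l}+\log\frac L\delta\Big).$$

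Then, with probability greater than $1-\delta$, both of the following hold.

**(a)** With $\rho=\Phi_{-1}(h_{-1})-Er_1(h^*)$,

$$\rho\ \le\ Er_1(h^\diamond)-Er_1(h^*)\ \le\ \rho+2\sum_{l=0}^L\epsilon_l .$$

**(b)** Suppose level $-1$ is a cascade level too: $\mathbb H=\{h_{-2}g:g\in\mathcal G_{-1}\}$ for some hypothesis $h_{-2}$ and group $\mathcal G_{-1}$, and the cascade assumptions hold there. Then

$$Er_1(h^\diamond)\le Er_1(h^*)+2\sum_{l=-1}^L\epsilon_l .$$

*Proof.* Conditionally on the earlier samples, $\mathbb H^l$ is fixed, so Lemma 3 applies with $\eta=\delta/L$. Outside an event of probability at most $(L+2)\delta/(4L)<\delta$, every $h_l$ is therefore within $\epsilon_l$ of the best pooled error in $\mathbb H^l$. Theorems 2 and 1, with (2), then give

$$\Phi_{l-1}(h_{l-1})\le\Phi_l(h_l)\le\Phi_{l-1}(h_{l-1})+2\epsilon_l\qquad(0\le l\le L).$$

Summing over $l$ proves (a), since $\Phi_L(h_L)=Er_1(h^\diamond)$. In case (b), the same two theorems at level $-1$ give

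$$\Phi_{-1}(h_{-1})\le\min_{u\in\mathbb H}\Phi_{-1}(u)+2\epsilon_{-1}=Er_1(h^*)+2\epsilon_{-1},$$

that is, $\rho\le2\epsilon_{-1}$. ∎

Part (b) is the conclusion claimed by ZW. Their definition of $d_{-1}$ already refers to an orbit of $\mathcal G_{-1}$, although they impose no condition on it. When the noise factors are bounded by a constant, our sample sizes have the form (1).

Part (a) assumes no structure at level $-1$. Its lower bound shows that any correct version of the theorem must control $\rho$. If $\mathbb H$ is a single $\mathcal F_0$-orbit, then $\rho=0$, and the claimed bound holds even without the term $2\epsilon_{-1}$.

## 5. Counterexamples

The proof above does not use this section. The first two examples each refute the printed theorem, however choices (i)–(iii) are made.

**Example 1 (the initial search).** Let $\mathcal X=\{0,1\}$, and let $\mathbb H$ contain all four functions. There are two tasks with $x$ uniform: $b=x$ in task 1, and $b=1-x$ in task 2. Take $L=1$ and $\mathcal G_0=\{\mathrm{id}\}$, and let $\mathcal F_0=\mathcal G_1$ be generated by the swap of the two points.

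Pool equally many examples from each task. Both nonconstant hypotheses have empirical error exactly $\frac12$, and some constant has empirical error at most $\frac12$. Breaking ties in favor of constants, the cascade always starts from a constant and never leaves it. Multiplicativity holds everywhere, and all residuals and all values of $\Delta$ vanish. So the assumptions hold at levels 0 and 1. Yet $Er_1(h^\diamond)=\frac12$ and $Er_1(h^*)=0$, with probability one and at every sample size.

**Example 2 (noise).** Let $\mathbb H$ consist of the thresholds $\tau_k=\mathbf 1[x\ge k]$ on $\mathbb Z$. Take $L=1$, two identical tasks, and trivial groups at levels 0 and 1. Let $x$ be uniform on $\{-1,0,1\}$, with $P(b=1\mid x)=0,\ \frac12+\gamma,\ 1$ respectively, for small $\gamma>0$. Every threshold other than $\tau_0$ has excess error at least $2\gamma/3$.

Put $\epsilon_l=\gamma/10$, so that $2\sum_l\epsilon_l<2\gamma/3$. The cascade assumptions hold even at level $-1$, with $h_{-2}=\tau_0$ and $\mathcal G_{-1}$ the translations, because every transformation they involve is the identity.

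On $m$ examples, the number of mistakes of $\tau_1$ minus that of $\tau_0$ is a sum of $m$ iid variables in $\{0,\pm1\}$, with mean $2\gamma/3$ and second moment $\frac13$. If $m\to\infty$ and $m\gamma^2\to0$, the central limit theorem shows that this sum is negative with probability tending to $\frac12$. On that event the output is not $\tau_0$. The size (1) is of order $\gamma^{-1}\log(1/\gamma)$, so it fails for $\delta=\frac14$, whatever the constant $c_0$. In the worst case the factor $\kappa$ is thus necessary up to a logarithm.

**Example 3 (reused samples).** Let $\mathbb H$ contain all functions on $\{0,1\}\times\{1,\dots,2m\}$. Take $L=1$, $\mathcal G_0=\{\mathrm{id}\}$ and $\mathcal F_0=\mathcal G_1=\{\mathrm{id},\sigma\}$, where $\sigma$ flips the first coordinate. All $n$ tasks are uniform on $\{1\}\times\{1,\dots,2m\}$, with label 1. Each supplies $m$ examples, reused at every level containing that task. Fix $\epsilon_l=\frac1{20}$, and take first $m$ and then $n$ large enough to meet the sample requirements.

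The initial search may return the hypothesis $h$ that accepts exactly the common support and the $\sigma$-image of the target's sample. It has error zero, so $\rho=0$ and all noise factors equal 1. The assumptions at levels 0 and 1 involve only identities, and so they hold. But $h\sigma$ also fits the target's sample, and the last level may return it. Its error is at least $\frac12$.

The last two examples concern a single stage and share a construction. Take weighted, labeled, downward closed sets $D_1,\dots,D_k\subset\mathbb Z^2$. Let $\mathcal X=\mathbb Z^2\times\{1,\dots,k\}$ and $h(z,j)=\mathbf 1[z\in D_j]$. The task $P_1$ gives the point $((0,0),j)$ the label and normalized weight of $D_j$. Let $\mathcal G_l$ and $\mathcal F_l$ be the horizontal and vertical translations. Then $h\circ(s,t)$ accepts the $j$th point exactly when $(s,t)\in D_j$.

Nonnegative translations $g\in\mathcal G_l$ and $f\in\mathcal F_l$ are multiplicative everywhere if one of them is zero. They are also multiplicative everywhere if each $D_j$ is an axis-parallel quadrant or half-plane.

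**Example 4 (choices (i) and (ii)).** The positive sets are $\{s\le0,t\le0\}$ and $\{s\le1\}$, with weights $2,1$. The negative sets are $\{s\le0,t<0\}$, $\{s<0\}$ and $\{s\le0\}$, with weights $3,1,1$. The values of $e(s,t)=8\,Er_1(h\circ(s,t))$ are:

| | $s<0$ | $s=0$ | $s=1$ | $s>1$ |
|---|---|---|---|---|
| $t>0$ | 4 | 3 | 2 | 3 |
| $t=0$ | 2 | 1 | 2 | 3 |
| $t<0$ | 5 | 4 | 2 | 3 |

Let task 2 be the vertical translate of task 1 with table $e(s,t-1)$. Then $g^a=(1,0)$, $g^*=(0,0)$ and $\mathbf f^*=((0,0),(0,1))$, and we take $\mathbf f^a=0$. For $\epsilon_l<\frac1{16}$ only $g^a$ is nearly optimal, so the conditions displayed in Section 4 of ZW hold.

Their earlier assumptions hold too if residuals are measured under $P_{\mathbf a_l}$. Indifference then says $Er_{\mathbf a_l}(hg^af_i^*)\le Er_{\mathbf a_l}(hg^*f_i^*)$, which in units of $\frac18$ reads $2\le\frac52$ and $2\le2$. Nevertheless, $\Phi_l(hg^a)-\Phi_l(hg^*)=\frac18>2\epsilon_l$.

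**Example 5 (choice (iii)).** Let all tasks equal $P_1$. The negative sets are $\{s<0\}$, $\{t<0\}$ and $\{t\le0\}$, each of weight 1. The positive set is $\{s+t\le1\}$, of weight 2. Take $g^a=g^*=(0,0)$. Its optimal completion is $(0,1)$, with error zero, and Assumption 1 holds.

For $\epsilon_l<\frac1{10}$, the only other nearly optimal transformation is $g=(1,0)$, whose optimal completion is zero. So each nearly optimal transformation is multiplicative with its own optimal completion. Since $h$ and $hg$ agree on the support, indifference holds, and ERM may return $hg$. But $\Phi_l(hg)-\Phi_l(hg^a)=\frac15>2\epsilon_l$.

## 6. Summary

The cascade bound of ZW needs control of the initial search, a noise-dependent sample size, independent stages and a consistent form of its assumptions. With these in place, it rests on Lemma 2. One application shows that the pooled optimum does not increase the reachable target error. A second shows that an $\epsilon_l$-optimal choice increases it by at most $2\epsilon_l$. Summing over the levels gives the bound.

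## Appendix: Proof of Lemma 3

The lemma is not new. It descends from the relative deviation bounds of (Vapnik and Chervonenkis, 1974), and (Hanneke and Kpotufe, 2020) treat non-identical laws. We split the excess loss into two indicators as in (Bousquet and Zhivotovskiy, 2019). We use offset symmetrization (Liang et al., 2015; Zhivotovskiy and Hanneke, 2016) inside an exponential moment; see also (Portier, 2026).

If $d=0$ the class has one element, so assume $d\ge1$. For $u\in\mathbb C$ put

$$A_u=\{(x,b):u(x)\ne b=u^\circ(x)\},\qquad B_u=\{(x,b):u(x)=b\ne u^\circ(x)\},$$

and let $\mathcal A$ be the family of all these sets. By (Sauer, 1972), a class of VC-dimension at most $d$ has at most $(ek/d)^d$ restrictions to $k\ge d$ points. Hence $\mathcal A$ has at most $N=2(2em/d)^d$ traces on $2m$ points.

Let $Z_1,\dots,Z_m$ be the sample, $\hat P$ its empirical measure, and $Z'_1,\dots,Z'_m$ an independent copy. For real $s$ put

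$$W_A=\exp\sum_{j=1}^m\Big[s\big(\mathbf 1_A(Z'_j)-\mathbf 1_A(Z_j)\big)-\frac{s^2}2\big(\mathbf 1_A(Z'_j)+\mathbf 1_A(Z_j)\big)\Big].$$

Swapping each pair $Z_j,Z'_j$ independently with probability $\frac12$ preserves the joint law. Since $\cosh s\le e^{s^2/2}$, each $W_A$ has average at most 1 over the swaps. Summing over traces gives $\mathbb E\sup_AW_A\le N$. Jensen's inequality in $Z'$ now yields

$$\mathbb E\sup_{A\in\mathcal A}\exp\Big(ms\big(P(A)-\hat P(A)\big)-\frac{ms^2}2\big(P(A)+\hat P(A)\big)\Big)\le N .$$

Set $\lambda=1/(4\kappa)$ and $r=\log(8N/\eta)/(\lambda m)$. Apply Markov's inequality with $s=\pm\lambda$. With probability at least $1-\eta/4$, every $A\in\mathcal A$ satisfies

$$|P(A)-\hat P(A)|\le\frac\lambda2\big(P(A)+\hat P(A)\big)+r .$$

Using $\hat P(A)\le P(A)+|P(A)-\hat P(A)|$ and $\lambda\le1$, we obtain $|P(A)-\hat P(A)|\le2\lambda P(A)+2r$.

An empirical minimizer $u$ has $\hat P(A_u)\le\hat P(B_u)$, so

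$$\mathcal E(u)=P(A_u)-P(B_u)\le2\lambda P(u\ne u^\circ)+4r .$$

If $\mathcal E(u)>\epsilon$, the right side is at most $\mathcal E(u)/2+4r$, whence $\mathcal E(u)\le8r$. It therefore suffices to show $8r\le\epsilon$. With $a=32\kappa/\epsilon$, this means $a\log(8N/\eta)\le m$.

The inequality $\log y\le y-1$ at $y=m/(2ad)$ gives $\log(2em/d)\le\log(4a)+m/(2ad)$. Also $4a\le128/\epsilon^2\le\epsilon^{-9}$ and $16\le\epsilon^{-4}$. Thus

$$a\log\frac{8N}\eta=a\Big(d\log\frac{2em}d+\log\frac{16}\eta\Big)\le\frac m2+13a\Big(d\log\frac1\epsilon+\log\frac1\eta\Big)\le m,$$

because $c_0=26\cdot32$. ∎

## References

J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12:149–198, 2000.

S. Ben-David and R. S. Borbely. A notion of task relatedness yielding provable multiple-task learning guarantees. *Machine Learning*, 73(3):273–287, 2008.

O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

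S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. arXiv:2006.15785, 2020.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.

A. Zweig. *Hierarchical Modeling and Applications to Recognition Tasks*. PhD thesis, The Hebrew University of Jerusalem, 2013.

A. Zweig and D. Weinshall. Hierarchical multi-task learning: a cascade approach based on the notion of task relatedness. In *ICML Workshop on Theoretically Grounded Transfer Learning*, 2013.
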